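# The Limit of Symbiotic Control for Single-Input Systems with Linear Dynamic Uncertainty, to Within a Factor of 32

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbiotic control combines a fixed-gain loop with adaptive learning in order to dispense with uncertainty bounds. This paper determines how far that aim can be carried once the uncertainties have dynamics. We study the single-input system $\dot x=Ax+B\Lambda(u+\delta x)+d$ with measured state. Here $\Lambda=1+W\Delta$, the weight $W$ is known, and $\Delta,\delta$ are unknown stable linear time-invariant systems of arbitrary, possibly infinite, order with $\|\Delta\|_\infty\le1$ and $\|\delta\|_\infty\le\rho$. The nominal feedback is assumed robust to $\Lambda$, so a controller that knew $\delta$ would tolerate every $\rho$. Let $\mu$ be the peak over frequency of $|(j\omega I-A)^{-1}B|\,(|W|-1/|W|)_+$. If $\rho\mu>32$, every causal controller that moves the nominal plant at all produces infinite state or control energy on some admissible plant, even without disturbance or noise. If $\rho\mu<1$, a symbiotic controller with an infinite-dimensional learning state achieves a uniform finite $L_2$ gain, and a version that is not told $\rho$ loses only a logarithmic factor. The largest uncertainty that any controller tolerates therefore lies between $1/\mu$ and $32/\mu$. A bound on $\delta$ can be dispensed with if and only if $\|W\|_\infty\le1$.

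## I. Introduction

A fixed-gain controller comes with a quantitative guarantee, but only for uncertainties below a size fixed at the design stage. Adaptive learning promises to remove this restriction. Yucelen, Sarsilmaz, and Yildirim [1] couple the two for systems with an unknown control effectiveness $\Lambda$ and a matched uncertainty $\delta$, and obtain boundedness without a bound on either.

In [1], $\Lambda$ is a positive constant and $\delta$ is a memoryless function of the state. Physical actuators have unknown phase at some frequencies, and physical uncertainties have memory. Such dynamics can destabilize particular adaptive laws [2], and robust modifications restore stability when the dynamics are small enough [3]. This leaves open whether the need for a bound belongs to the known algorithms or to the problem itself.

### A. Contribution and Relevant Literature

We show that it belongs to the problem. We keep the structure of [1] with one input, and let $\Lambda$ and $\delta$ be stable linear time-invariant (LTI) systems.

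The main result is Theorem 1. Suppose the phase of $\Lambda$ is completely unknown on some frequency band, however narrow. Then, beyond an explicit size of $\delta$, no causal controller gives finite energy on all admissible plants. This holds although the state is measured exactly, the plants are time-invariant, and each plant has a fixed-gain controller with the same performance bound. Theorem 2 shows that a symbiotic controller comes within a factor of 32 of this size, whenever the nominal feedback is robust to $\Lambda$.

The obstruction is the ambiguity that [1] absorbs into a "total uncertainty": the data reveal only one combination of $\Lambda$ and $\delta$. After each response of the controller, the same data can be explained by another pair $(\Lambda,\delta)$ that has room for a further surprise.

The closest earlier results are as follows.

* Universal controllers stabilize all finite-dimensional stabilizable and detectable plants, and some infinite-dimensional classes [4], [5].
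* Switching and minimax designs handle finite, compact, or finitely covered plant families [6]–[10]. Norm balls of systems of arbitrary order are not norm-compact.
* Families without a common gain bound appear in [11]. Other limits of feedback use perturbations that are themselves nonlinear or time-varying [12], [13].

To our knowledge, no earlier result excludes every controller for norm-bounded LTI uncertainty whose plants are uniformly stabilizable.

Several tools are borrowed. Replacing an independent circle variable by a rapidly rotating exponential is standard in the theory of analytic discs [14], [15]. The controller uses filtered-regressor gradient learning [16], a swapping argument [3], and performance-based switching [6].

### B. Content and Notation

Section II formulates the problem and collects preliminaries. Section III proves the impossibility result, Section IV constructs the controller, and Section V gives two examples.

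We write $|\cdot|$ for Euclidean and induced norms, and $\|f\|_t$ for the $L_2[0,t]$ norm. A signal and its transform share one letter. The space $H_\infty$ consists of bounded analytic functions on $\operatorname{Re}s>0$ with $f(\bar s)=\overline{f(s)}$. They act as causal systems initially at rest. Its subspace $\mathbb A$ consists of the functions that are continuous on $\operatorname{Re}s\ge0$ and vanish at infinity. Normalized arc length on the unit circle is $m$. The letter $C$ denotes constants that may change from line to line.

## II. Problem Formulation and Preliminaries

Consider
$$\dot x=Ax+B\Lambda(u+\delta x)+d,\qquad x(0)=x_0,\qquad \Lambda=1+W\Delta. \tag{1}$$
The state $x(t)\in\mathbb R^n$ is measured, $u(t)\in\mathbb R$, and $d$ is locally square integrable. The controllable pair $(A,B)$ and the rational weight $W\in H_\infty$ are known. The unknown pair $\theta=(\Delta,\delta)$ belongs to
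$$\Theta_\rho=\{(\Delta,\delta)\in H_\infty\times H_\infty^{1\times n}:\ \|\Delta\|_\infty\le1,\ \|\delta\|_\infty\le\rho\},\qquad\rho>0.$$
The *nominal plant* is $\theta=0$.

Let $A_{\rm n}=A-BK_1$ be Hurwitz, and put
$$g=(sI-A)^{-1}B,\quad g_{\rm n}=(sI-A_{\rm n})^{-1}B,\quad T=K_1g_{\rm n},\quad S=1-T.$$
Then $g_{\rm n}=Sg$ and $S=\det(sI-A)/\det(sI-A_{\rm n})$.

**Assumption 1.** $\|WT\|_\infty<1$.

This assumption stands throughout. By the small gain theorem, the ideal law $u=-K_1x-\delta x$ stabilizes (1), with a bound on $x$ that is independent of $\theta$ and $\rho$.

With $w=|W(j\omega)|$, define
$$\mu=\sup_{\omega:\,w>1}|g(j\omega)|\Big(w-\frac1w\Big), \tag{2}$$
and set $\mu=0$ if $\|W\|_\infty\le1$. At an imaginary eigenvalue of $A$ we have $T=1$ and hence $w<1$, so $\mu$ is finite.

A *controller* is any rule that determines $u(t)$ from $x$ on $[0,t]$, such that the closed loop has exactly one solution on every finite interval for all admissible $\theta,x_0,d$. It may be nonlinear, time-varying, discontinuous, and of unlimited memory. Write
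$$E(t)=\|(x,u)\|_t,\qquad D(t)=|x_0|+\|d\|_t.$$
A controller *stabilizes* a set of plants if $D(\infty)<\infty$ implies $E(\infty)<\infty$ on each of them. The problem is to find
$$\rho^\star=\sup\{\rho:\ \text{some controller stabilizes }\Theta_\rho\}.$$

**Remark 1.** Reference tracking as in [1] is included. Let $\dot x_{\rm n}=Ax_{\rm n}+B\bar u$ with $\bar u=-K_1x_{\rm n}+K_2r$. Then $(x-x_{\rm n},u-\bar u)$ satisfies (1) with $d$ replaced by $d+B[(\Lambda-1)\bar u+\Lambda\delta x_{\rm n}]$.

### A. Preliminaries on Fixed-Gain Control

The fixed-gain loop used here need not stabilize. Its task is to keep the poles of every admissible plant away from the imaginary axis.

**Lemma 1.** Let $\rho\mu<1$. There are a real row $K_{\rm f}=C_{\rm f}(sI-A_{\rm f})^{-1}B_{\rm f}$, where $A_{\rm f}$ has no imaginary eigenvalue, and a number $\lambda>1$ with $\lambda\|WT\|_\infty<1$, such that
$$S+(1+W\Delta)\big(T+(K_{\rm f}-\delta)g_{\rm n}\big)\ne0 \tag{3}$$
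on the imaginary axis, for all complex constants with $|\Delta|\le\lambda$ and $|\delta|\le\lambda\rho$.

*Proof.* For $\omega\in[0,\infty]$, let $\mathcal Q(\omega)$ be the set of $Q\in\mathbb C$ such that $S+\Lambda(T+Q-\delta g_{\rm n})\ne0$ at $j\omega$ whenever $|\Lambda-1|\le w$ and $|\delta|\le\rho$. The graph of $\mathcal Q$ is open, and $0\in\mathcal Q(\infty)$.

For finite $\omega$, the set $\mathcal Q(\omega)$ is nonempty and connected. Indeed, if $S=0$, then $w<1$ and the condition is $|1+Q|>\rho|g_{\rm n}|$. If $S\ne0$, the condition says that $-(T+Q)/S$ has distance greater than $\rho|g|$ from the set of values $1/\Lambda$. That set is a disc if $w<1$ and a half-plane if $w=1$. If $w>1$, it is the complement of a disc of radius $w/(w^2-1)$, and this radius exceeds $\rho|g|$ because $\rho\mu<1$.

Cover $[0,\infty]$ by finitely many intervals that admit constant selections. Join consecutive constants by a path in one fiber, traversed over a sufficiently short frequency interval. This gives a continuous selection $Q(\omega)$ that vanishes for large $\omega$. We can take $Q(0)$ real, since $\mathcal Q(0)$ is connected and symmetric under conjugation.

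Extend $Qg_{\rm n}^*/|g_{\rm n}|^2$ to $\omega<0$ by conjugation. Approximate it uniformly by a real Laurent polynomial $K_{\rm f}$ in $(s-1)/(s+1)$ that vanishes at infinity. By compactness, nonvanishing survives this approximation and a small enlargement of both bounds. ∎

As in [1], the learning signals enter both the plant and the fixed-gain state:
$$u=-K_1x-C_{\rm f}x_{\rm f}+u_{\rm a},\qquad \dot x_{\rm f}=A_{\rm f}x_{\rm f}+B_{\rm f}x+u_{\rm g},\qquad x_{\rm f}(0)=0. \tag{4}$$
Put $\xi=(x,x_{\rm f})$ and $v=(u_{\rm a},u_{\rm g})$. Let $\mathcal G_\theta$ be the transfer matrix from $(v,d)$ to $\xi$. Give $\Theta_\rho$ the topology of locally uniform convergence on $\operatorname{Re}s>0$, in which it is compact by Montel's theorem.

**Lemma 2.** Let $\rho\mu<1$ and $\theta_0\in\Theta_\rho$. There are a constant $C$ and matrices $A_{\rm u},B_{\rm u},B_{\rm d},C_{\rm u}$, with $-A_{\rm u}$ Hurwitz and $(A_{\rm u},B_{\rm u},C_{\rm u})$ minimal, that have the following property. For every $\epsilon>0$, each $\theta\in\Theta_\rho$ in some neighborhood of $\theta_0$ is within $\epsilon$ in $H_\infty$ of a pair $\theta'$ satisfying
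$$\mathcal G_{\theta'}=C_{\rm u}(sI-A_{\rm u})^{-1}[B_{\rm u},B_{\rm d}]+\mathcal R,\qquad |\mathcal R(s)|\le\frac C{|s+1|}, \tag{5}$$
with $\mathcal R$ analytic on $\operatorname{Re}s>0$.

*Proof.* By Cramer's rule, $\mathcal G_\theta=\mathcal N_\theta/\chi_\theta$. Here $\chi_\theta$ is the left side of (3) multiplied by $\det(sI-A_{\rm n})\det(sI-A_{\rm f})$. Both $\mathcal N_\theta$ and $\chi_\theta$ are polynomial in $\theta(s)$ with analytic coefficients.

Lemma 1 and compactness of the set of values $\theta(s)$ give a closed rectangle in $\operatorname{Re}s>0$ with the following property. For all $\theta\in\lambda\Theta_\rho$, outside its interior, $\chi_\theta\ne0$ and $|\mathcal G_\theta|\le C/|s+1|$. By the argument principle along the segment from $0$ to $\theta$, the number $\nu$ of zeros inside does not depend on $\theta$.

Let $q$ be the real monic polynomial with the $\nu$ zeros of $\chi_{\theta_0}$. Call $\theta'\in\lambda\Theta_\rho$ *matched* if $q^2$ divides $\theta'-\theta_0$. Then $q$ divides $\chi_{\theta'}$, which therefore has no other zeros. Hence $q\mathcal G_{\theta'}$ is analytic and congruent to $q\mathcal G_{\theta_0}$ modulo $q$. So all matched pairs give the same principal parts.

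Any $\theta$ near $\theta_0$ becomes matched after subtracting a Hermite interpolant with denominator $(s+1)^{2\nu}$. The $H_\infty$ norm of this correction tends to zero as $\theta\to\theta_0$. Fejér means in $(s-1)/(s+1)$ show that rational pairs are dense in $\Theta_\rho$. Thus there is a rational matched pair.

Realize (1), (4) for this pair, using stable realizations of $\Lambda$ and $\delta$. The realization has no imaginary eigenvalue and is detectable from $\xi$. It is stabilizable from $v$, because $u_{\rm a}$ can produce the ideal law and $u_{\rm g}$ can impose $\dot x_{\rm f}=-x_{\rm f}$. Its antistable part supplies the required matrices, which are empty if $\nu=0$.

For every matched $\theta'$, the remainder $\mathcal R$ is analytic. It obeys the uniform bound in (5) outside the rectangle, and hence everywhere by the maximum principle. ∎

### B. Preliminaries on Analytic Disc Construction

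The constant 32 comes from the following fact of plane geometry.

**Lemma 3.** Let $\eta>0$ be sufficiently small. Suppose $b,c\in\mathbb C$ satisfy $\big||b|-2\big|<\eta$ and $|c|<15+\eta$. Then there are a function $h$, analytic near the closed unit disc with $h(0)=0$, and a finite union $J$ of closed arcs of the circle, such that:

1. $|b+h|>1$ and $|c+h|<32+2\eta$ on the closed disc;
2. $|b+h|>2$ and $|c+h|<15+\eta$ on $J$;
3. $\int_J|b+h|^2\,dm>1.07\,|b|^2$.

*Proof.* Let $\psi$ be the exponential of a conformal map of the disc onto the strip $0<\operatorname{Re}z<\log15$, with $\psi(0)=b$. Its boundary values have modulus $1$ or $15$, except at two points.

The bounded harmonic functions $\log|\psi|$ and $\psi^k-\bar\psi^{-k}$ vanish where $|\psi|=1$. Their mean values show that, on the set $\{|\psi|=15\}$, the angle $\varphi=\arg(\psi/b)$ has density
$$\frac1{2\pi}\Big(p_0+2\sum_{k\ge1}p_k\cos k\varphi\Big),\qquad p_0=\frac{\log|b|}{\log15},\quad p_k=\frac{|b|^k-|b|^{-k}}{15^k-15^{-k}}.$$

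For small $\eta$ we have $|c-b|<17.2<30\cos0.96$. Hence $|c-b+\psi|\le15$ when $\psi$ lies on the arc of the outer circle that has half-angle $0.96$ and is centered in the direction of $b-c$. If $b=c$, any such arc will do. The preimage of this arc has measure at least
$$\frac1\pi\Big(0.96\,p_0-2p_1\sin0.96-\sum_{k\ge2}p_k\Big).$$
At $|b|=2$, using $p_k\le(2/15)^k$ for $k\ge2$, this exceeds $(0.2457-0.1646-0.0206)/\pi$. Multiplying by $15^2/|b|^2$ gives more than $1.08$. The product remains above $1.075$ for small $\eta$.

Take $h(\zeta)=\psi(r\zeta)-b$ with $r<1$, so that property 1 holds. For $r$ near $1$, Fatou's lemma gives the inequality in property 3 on the open set where property 2 holds. Finitely many closed arcs in that set retain the inequality. ∎

Long delays turn families of analytic discs into causal systems.

**Lemma 4.** Let $f(\omega,\zeta)$ be continuous for $\omega\ge0$, $|\zeta|\le1$, and analytic in $|\zeta|<1$. Suppose $f(\omega,0)=0$, and $f=0$ for $\omega$ outside a compact subset of $(0,\infty)$. For every $\epsilon>0$ there is a finite sum $P(s,\zeta)=\sum_{l\ge1}P_l(s)\zeta^l$ with
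$$|P(j\omega,\zeta)-f(\omega,\zeta)|<\epsilon\qquad(\omega\ge0,\ |\zeta|\le1),$$
such that $P(s,re^{-s\tau})\in\mathbb A\cap e^{-s\tau/2}H_\infty$ for all large $\tau$ and all $r\in[0,1]$.

*Proof.* Replace $f$ by a Fejér mean in $\zeta$, and extend its coefficients to $\omega<0$ by conjugation. Approximate each coefficient uniformly by the transform $P_l$ of a real, smooth, compactly supported function on $\mathbb R$. After a delay $l\tau$ with $\tau$ large, that function is supported in $[\tau/2,\infty)$. ∎

We abbreviate $P_\tau(s)=P(s,e^{-s\tau})$. In each use, $\epsilon$ is fixed first and $\tau$ is then taken large.

## III. Failure of Every Controller for Large Uncertainty

In this section $\rho\mu>32$, $x_0=0$, $d=0$, and one controller is fixed.

### A. Uncertainty Construction

Choose $\omega_0>0$ at which $\rho|g|(w-1/w)>32$. Let $\ell(s)$ be the row with entries $e^{-s\tau_i}|g_i(j\omega_0)|/|g(j\omega_0)|$, where the delays $\tau_i\ge0$ cancel the phases of the entries $g_i(j\omega_0)$. Then $\|\ell\|_\infty=1$, and $G=\ell g$ equals $|g|$ at $j\omega_0$. Put $G_{\rm n}=SG=\ell g_{\rm n}\in\mathbb A$.

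Fix a small $\eta$ as in Lemma 3. Fix an open interval $I\ni\omega_0$, with compact closure in $(0,\infty)$, on whose closure
$$w>1,\qquad \rho|G|(w-1/w)>32+2\eta. \tag{6}$$

Let $\mathcal P\subset\Theta_\rho$ consist of the pairs $(\Delta,\delta_{\rm s}\ell)$ with $\Delta,\delta_{\rm s}\in\mathbb A$, $\|\Delta\|_\infty<1$, and $\|\delta_{\rm s}\|_\infty<\rho$. For $\omega\in I$, introduce the coordinates
$$b=\frac{\overline W+\Delta}{1+W\Delta},\qquad c=\frac{(w^2-1)G}{W}\,\delta_{\rm s}.$$
Since $|\overline W+\Delta|^2-|1+W\Delta|^2=(w^2-1)(1-|\Delta|^2)$, the Möbius map $\Delta\mapsto b$ takes the unit disc onto $\{|b|>1\}\cup\{\infty\}$. By (6), $|c|\le32+2\eta$ implies $|\delta_{\rm s}|<\rho$.

The transfer function from $u$ to $x$ is $g/(1/\Lambda-\delta_{\rm s}G)$, and
$$\frac1\Lambda=\frac{Wb-1}{w^2-1},\qquad \frac1\Lambda-\delta_{\rm s}G=\frac{W(b-c)-1}{w^2-1}. \tag{7}$$
Thus the controller sees only $b-c$.

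For $\theta\in\mathcal P$ with $E(\infty)<\infty$, let $z=u+\delta x$ be the actuator input, and put $y=(\overline W+\Delta)z$ on the imaginary axis. Then $y=b\Lambda z$ wherever $b$ is finite. Define the open sets
$$\mathcal U=\{\omega\in I:|b|>2,\ |c|<15+\eta\},$$
$$\mathcal V=\{\omega\in I:\big||b|-2\big|<\eta,\ |c|<15+\eta\},$$
and the energies
$$U(\theta)=\int_{\mathcal U}|y|^2d\omega,\qquad V(\theta)=\int_{\mathcal V}|y|^2d\omega.$$
Both are at most $CE(\infty)^2$.

Finally, let $\mathcal P(\theta_0,t_1)$ be the set of $\theta\in\mathcal P$ with $\theta-\theta_0\in e^{-st_1}H_\infty$. By causality and uniqueness, all its members give the same closed-loop signals on $[0,t_1]$.

### B. System-Theoretical Analysis

In the next two lemmas, $\mathcal C=\mathcal P(\theta_0,t_1)$, and **$E(\infty)$ is assumed bounded on $\mathcal C$**. The first step changes the plant visibly. Whatever the controller does in response, almost none of the energy being tracked is lost.

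**Lemma 5.** For every $\theta\in\mathcal C$ there is $\theta'\in\mathcal C$ with $V(\theta')\ge0.98\,U(\theta)$.

*Proof.* Choose a compact $\Omega\subset\mathcal U$ carrying at least $0.99\,U(\theta)$. Choose a continuous cutoff $0\le\kappa\le1$, compactly supported in $\mathcal U$ and equal to $1$ on $\Omega$. With $a=1/b$, define
$$\frac1{b(\omega,\zeta)}=\frac12\,\frac{\zeta+2a}{1+2\bar a\zeta}.$$
Then $b(\omega,0)=b$, and $|b(\omega,\zeta)|\ge2$ on the disc, with equality on the circle. Let $\Delta(\omega,\zeta)$ be the corresponding value of $\Delta$.

Apply Lemma 4 to $f=\Delta(\omega,\kappa(\omega)\zeta)-\Delta(j\omega)$, extended by zero. Set $\theta_\tau=(\Delta+P_\tau,\delta)$. For small $\epsilon$ and all large $\tau$, we have $\theta_\tau\in\mathcal C$ and $\Omega\subset\mathcal V(\theta_\tau)$.

The signals $z_\tau$ and $(\Delta+P_\tau)z_\tau$ are bounded in $L_2$. They agree with $z$ and $\Delta z$ on $[0,\tau/2]$, so they converge weakly to these signals. Hence $y_\tau\to y$ weakly in $L_2(\Omega)$. Weak lower semicontinuity of the norm gives $\liminf_{\tau\to\infty}V(\theta_\tau)\ge0.99\,U(\theta)$. ∎

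The second step moves $b$ and $c$ together, so the controller cannot detect it.

**Lemma 6.** For every $\theta\in\mathcal C$ there is $\theta'\in\mathcal C$ with $U(\theta')\ge1.05\,V(\theta)$.

*Proof.* Apply Lemma 3 at each frequency in $\mathcal V$. Its inequalities are strict, so the same $h$ and $J$ work in a neighborhood of that frequency. We can therefore choose finitely many disjoint closed intervals $I_i\subset\mathcal V$ that together carry $0.99\,V(\theta)$, each inside a neighborhood where one pair $(h_i,J_i)$ works.

Take cutoffs $0\le\kappa_i\le1$, equal to $1$ on $I_i$, with disjoint compact supports in those neighborhoods. Put
$$H(\omega,\zeta)=\sum_ih_i(\kappa_i(\omega)\zeta).$$
Apply Lemma 4 to $f=H/((w^2-1)G_{\rm n})$, extended by zero, and define
$$\delta_{\rm s}'=\delta_{\rm s}+WSP_\tau,\qquad \Delta'=\Delta-\frac{\Lambda^2G_{\rm n}P_\tau}{1+\Lambda WG_{\rm n}P_\tau}. \tag{8}$$

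*The new plant is admissible.* The expression $1+\Lambda WG_{\rm n}f$ equals $1$ off the supports. On the supports, by (7), it equals
$$\Lambda\,\frac{W(b+H)-1}{w^2-1}.$$
This is nonzero because $b$ is finite and $|b+H|>1$. Hence the expression is bounded away from zero for $|\zeta|\le1$.

For small $\epsilon$, it follows that $1+\Lambda WG_{\rm n}P(s,re^{-s\tau})$ has no imaginary zero for any $r\in[0,1]$. This function tends to $1$ at infinity and is identically $1$ for $r=0$. By the argument principle it has no zero in the right half-plane. Thus $\Delta',\delta'_{\rm s}\in\mathbb A$, and $\theta'-\theta\in e^{-s\tau/2}H_\infty$.

From (8),
$$1/\Lambda'=1/\Lambda+WG_{\rm n}P_\tau,\qquad \delta_{\rm s}'G=\delta_{\rm s}G+WG_{\rm n}P_\tau. \tag{9}$$
On the supports this gives
$$b'-b=c'-c=H(\omega,e^{-j\omega\tau})+O(\epsilon),$$
uniformly in $\tau$. At all other frequencies $\omega\ge0$, $\theta'-\theta=O(\epsilon)$. Property 1 of Lemma 3 now shows that $\theta'\in\mathcal C$ for small $\epsilon$ and large $\tau$.

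*The tracked energy grows.* By (9), the transfer function from $u$ to $x$ is unchanged. Hence so are the closed-loop signals $x$ and $u$. So is $\Lambda z$, since $B\Lambda z=\dot x-Ax$. Therefore $y'=(b'/b)y$ on $I_i$.

By property 2, $\mathcal U(\theta')$ contains every $\omega\in I_i$ with $e^{-j\omega\tau}\in J_i$. A bounded periodic function of $\omega\tau$ converges to its mean when integrated against an $L_1$ function. Consequently,
$$\liminf_{\tau\to\infty}U(\theta')\ge\sum_i\int_{I_i}\Big(\int_{J_i}|b+h_i|^2dm\Big)\frac{|y|^2}{|b|^2}\,d\omega-C\epsilon V(\theta).$$
By property 3, the right side is at least $(1.07\cdot0.99-C\epsilon)V(\theta)$. Since $1.07\cdot0.99>1.05$, the lemma follows. ∎

Alternating the two steps gives the main result.

**Theorem 1.** Let $\rho\mu>32$.

1. Suppose a controller produces a nonzero input on the nominal plant with $x_0=0$ and $d=0$. Then $E(\infty)=\infty$ for some $\theta\in\Theta_\rho$, still with $x_0=0$ and $d=0$.
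2. No controller stabilizes $\Theta_\rho$.

*Proof.* We first establish the following claim: *if $\theta_0\in\mathcal P$ and its closed-loop input is nonzero in $L_2[0,t_1]$, then $E(\infty)$ is not bounded on $\mathcal C=\mathcal P(\theta_0,t_1)$.*

Suppose it is bounded. Let $h$ be analytic in the disc and continuous on its closure, with $h(0)=0$, $h(1)=1$, and range in a thin neighborhood of $[0,1]$. Let $0\le\kappa\le1$ be a cutoff supported in $I$ with $\kappa(\omega_0)=1$. Apply Lemma 4 to
$$\kappa h\cdot(-1/W-\Delta)\qquad\text{and}\qquad-\kappa h\,\delta_{\rm s},$$
and add the resulting systems to the components $\Delta$ and $\delta_{\rm s}$ of $\theta_0$. By convexity of the bounds, the new pair $\theta$ lies in $\mathcal C$ if the neighborhood is thin, $\epsilon$ is small, and $\tau$ is large.

Take $\tau$ to be a multiple of $2\pi/\omega_0$. At $\omega_0$, the new pair $(\Delta,\delta_{\rm s})$ is then close to $(-1/W,0)$, where $b=\infty$ and $c=0$. So the open set $\mathcal U(\theta)$ is nonempty.

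The signal $z$ is nonzero, since $z=0$ would force $x=0$ and $u=0$. The transform of a nonzero causal $L_2$ signal is nonzero almost everywhere, so $U(\theta)>0$. Lemmas 5 and 6 multiply $U$ by at least $0.98\cdot1.05>1$, as often as we wish, without leaving $\mathcal C$. This contradicts $U\le CE(\infty)^2$ and proves the claim.

Start from the nominal plant and apply the claim repeatedly. This gives $\theta_k\in\mathcal P$ and times $t_k\uparrow\infty$ such that $\theta_{k+1}\in\mathcal P(\theta_k,t_k)$ and $E(t_k)>k$ for $\theta_k$. For $l>k$,
$$|\theta_l(s)-\theta_k(s)|\le Ce^{-t_k\operatorname{Re}s}.$$
Hence the sequence converges locally uniformly to some $\theta\in\Theta_\rho$, with $\theta-\theta_k\in e^{-st_k}H_\infty$. For this single plant, $E(t_k)>k$ for every $k$. This proves part 1.

For part 2, add a fixed signal $d_0\in L_2$ to the controller output. This is the same as taking $d=B\Lambda d_0\in L_2$. If $u+d_0$ vanishes on the nominal plant, then $x=0$, so $-d_0$ is the controller's response to the zero signal. Any other $d_0$ meets the hypothesis of part 1. ∎

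**Remark 2.** Part 1 applies to any attempt to follow a nonzero command, even one known in advance. The destabilizing plant can agree with the nominal plant for an arbitrarily long time, so no experiment of prescribed finite length rules it out. Randomization does not help either. The same proof, with expectations included in all squared norms, gives a plant with infinite expected energy.

**Remark 3.** Finite-order plants already exclude a uniform bound $E(t)\le\gamma D(t)$. Every member of $\mathcal P$ is an $H_\infty$ limit of rational members of $\Theta_\rho$. Treating the difference as a disturbance would extend such a bound to $\mathcal P$. This contradicts the claim in the proof, applied with $d_0$ added to the input.

## IV. Symbiotic Control for Small Uncertainty

In this section $\rho\mu<1$. We first construct a controller for a neighborhood of one $\theta_0\in\Theta_\rho$. These neighborhoods are not small in $H_\infty$, so the stable remainder in (5) has to be learned.

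### A. Control Architecture

Take the matrices of Lemma 2. Choose $K$ and $L$ such that $A_{\rm u}-B_{\rm u}K$ and $A_L=A_{\rm u}-LC_{\rm u}$ are Hurwitz.

The controller may be started at any time $t_i$ with $E(t_i)>0$, after an arbitrary earlier input. On $[0,t_i]$, set $x_{\rm f}=0$ and $v=(u+K_1x,-B_{\rm f}x)$, so that (4) also describes the past. Let $\phi(t)$ be the operator $\sigma\mapsto(\sigma*v)(t)$ on the Hilbert space of square-integrable matrix kernels on $[0,\infty)$.

For $t\ge t_i$, use (4) together with
$$\begin{aligned}
v&=-K\hat x_{\rm u},& e&=\xi-C_{\rm u}\hat x_{\rm u}-\phi\hat\sigma,\\
\dot{\hat x}_{\rm u}&=(A_{\rm u}-B_{\rm u}K)\hat x_{\rm u}+Le,& \dot\Psi&=A_L\Psi-L\phi,\\
\dot{\hat\sigma}&=\beta N^{-2}(\phi+C_{\rm u}\Psi)^*e,& N(t)^2&=E(t_i)^2+\|v\|_t^2.
\end{aligned} \tag{10}$$
The states $\hat x_{\rm u},\Psi,\hat\sigma$ start from zero, and $\beta>0$ is the learning rate. Since $N$ is nondecreasing,
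$$\|\phi\|\le N,\qquad\|\Psi\|\le CN. \tag{11}$$

The closed loop is a locally Lipschitz Volterra equation, so it has a unique local solution. There is no finite escape. Indeed, on bounded intervals, (1) and (4) give $|\xi|\le CN$. By (11), $|\hat x_{\rm u}|/N+\|\hat\sigma\|$ then obeys a linear differential inequality, and so $\frac d{dt}\log N^2=|v|^2/N^2$ stays bounded.

### B. System-Theoretical Analysis

**Proposition 1.** There are $\beta>0$ and $\Gamma\ge1$, depending only on the design matrices and the constant in (5), with the following property. For every plant satisfying (5) and every $t\ge t_i$,
$$D(t)\le E(t_i)\quad\Longrightarrow\quad E(t)\le\Gamma E(t_i).$$

*Proof.* Write $E_i=E(t_i)$. By (5),
$$\dot x_{\rm u}=A_{\rm u}x_{\rm u}+B_{\rm u}v+B_{\rm d}d,\qquad \xi=C_{\rm u}x_{\rm u}+\sigma*v+d_{\rm s}, \tag{12}$$
with $x_{\rm u}(0)=B_{\rm d}x_0$. Moreover,
$$\|\sigma\|\le C,\qquad\|\sigma*v\|_t\le C\|v\|_t,\qquad\|d_{\rm s}\|_t\le CD(t).$$
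Rewrite the first equation of (12) as
$$\dot x_{\rm u}=A_Lx_{\rm u}+L(\xi-\sigma*v-d_{\rm s})+B_{\rm u}v+B_{\rm d}d.$$
This gives $|x_{\rm u}(t_i)|\le CE_i$. Also $E_i\le N(t_i)\le CE_i$.

Put $\tilde\sigma=\sigma-\hat\sigma$ and $\tilde x=x_{\rm u}-\hat x_{\rm u}-\Psi\tilde\sigma$. Substitution yields
$$\dot{\tilde x}=A_L\tilde x+\Psi\dot{\hat\sigma}-Ld_{\rm s}+B_{\rm d}d,\qquad e=(\phi+C_{\rm u}\Psi)\tilde\sigma+C_{\rm u}\tilde x+d_{\rm s}. \tag{13}$$

Let $[f]$ denote the $L_2[t_i,t]$ norm of $f/N$. Because $N$ is nondecreasing, the state $p$ of any Hurwitz system with input $f$ satisfies
$$[p]+|p(t)|/N(t)\le C\big(|p(t_i)|/N(t_i)+[f]\big). \tag{14}$$
By (11), $|\Psi\dot{\hat\sigma}|\le C\beta|e|$. Applying (14) to (13) therefore gives
$$[C_{\rm u}\tilde x+d_{\rm s}]+|\tilde x(t)|/N(t)\le C+C_1\beta[e],$$
with $C$ and $C_1$ independent of $\beta$. Choose $\beta=1/(2C_1)$.

The learning law and (13) give
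$$\tfrac12\tfrac d{dt}\|\tilde\sigma\|^2=-\beta N^{-2}e^{\rm T}(e-C_{\rm u}\tilde x-d_{\rm s}).$$
Integrating,
$$\tfrac12\|\tilde\sigma(t)\|^2+\beta[e]^2\le\tfrac12\|\sigma\|^2+\beta[e]\big(C+\tfrac12[e]\big).$$
Hence $[e]+\|\tilde\sigma(t)\|\le C$.

Apply (14) to $\hat x_{\rm u}$ to obtain $[v]+|\hat x_{\rm u}(t)|/N(t)\le C$. Since $[v]^2=2\log(N(t)/N(t_i))$, it follows that $N(t)\le CE_i$. Therefore
$$|x_{\rm u}(t)|\le|\hat x_{\rm u}|+|\tilde x|+\|\Psi\|\,\|\tilde\sigma\|\le CE_i.$$
Because $-A_{\rm u}$ is Hurwitz, solving (12) backward from $t$ gives $\|x_{\rm u}\|_t\le CE_i$. Equations (12) and (4) now bound $\|\xi\|_t$ and $\|u\|_t$ by $CE_i$. ∎

Finitely many of these controllers, run in turn, cover the whole class.

**Theorem 2.** Under Assumption 1, the following hold for all $x_0$, $d$, and $t$.

1. For each $\rho$ with $\rho\mu<1$, there are a controller and a constant $\gamma$ such that $E(t)\le\gamma D(t)$ on $\Theta_\rho$.
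2. There is one controller, independent of $\rho$, such that for every $\rho$ with $\rho\mu<1$,
$$E(t)\le\gamma(\rho)\,D(t)\big(1+|\log D(t)|\big)\quad\text{on }\Theta_\rho.$$
The right side is read as zero when $D(t)=0$.

*Proof.* For each $\theta_0$, take $\Gamma$ from Proposition 1. Then choose $\epsilon$ in Lemma 2 so small that every trajectory of a plant $\theta$ in the resulting neighborhood is a trajectory of $\theta'$ with a modified disturbance satisfying
$$D'(t)\le D(t)+E(t)/(4\Gamma).$$
Finitely many such neighborhoods cover $\Theta_\rho$. List their controllers, with constants $\Gamma_1,\dots,\Gamma_M$.

Apply $u=0$ until the first positive integer $t_0$ with $E(t_0)>0$. The plant has been active for at most one time unit, so Gronwall's inequality gives $E(t)\le CD(t)$ for $t\le t_0$. Thereafter run the listed controllers cyclically. Stop controller $l$, started at $t_i$, when $E$ reaches $2\Gamma_lE(t_i)$. A complete pass through the list multiplies $E$ by $\Pi=\prod_l2\Gamma_l$.

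Suppose a controller whose neighborhood contains $\theta$ is stopped at time $t$. Proposition 1 forces $D'(t)>E(t_i)$, and hence $E(t_i)<2D(t)$. Thus every pass completed by time $t$ began with $E<2D(t)$. It follows that
$$E(t)\le\max\{\Pi E(t_0),\,2\Pi^2D(t)\}.$$
This also excludes accumulation of switching times, and proves part 1.

For part 2, take $\rho_k\uparrow1/\mu$, with corresponding lists and factors $\Pi_k$. When a pass begins at level $E=a$, use the largest index $k\le1+|\log a|$ satisfying
$$\Pi_k\le\Pi_1(1+|\log a|)^{1/2}.$$
Such a pass ends at a level no greater than $\Pi_1F(a)$, where $F(a)=a(1+|\log a|)^{1/2}$ is increasing.

Fix $\rho$. The selected list covers $\Theta_\rho$ unless $a$ lies in a compact subset of $(0,\infty)$ that depends on $\rho$. Each pass at least doubles $E$, so these exceptional passes contribute a bounded factor in total. The last completed nonexceptional pass began below $2D(t)$. If there is none, use $E(t_0)\le CD(t)$ instead. In either case,
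$$E(t)\le CF\big(CF(CD(t))\big)\le\gamma(\rho)D(t)\big(1+|\log D(t)|\big).\qquad∎$$

**Theorem 3.** Under Assumption 1,
$$\frac1\mu\le\rho^\star\le\frac{32}\mu,$$
with $1/0=\infty$. A single controller stabilizes (1) for all $\|\Delta\|_\infty\le1$ and all $\delta\in H_\infty^{1\times n}$ if and only if $\|W\|_\infty\le1$.

*Proof.* Combine Theorems 1 and 2, noting that $\mu=0$ exactly when $\|W\|_\infty\le1$. ∎

**Remark 4.** The memory in $\delta$ is essential to the upper bound. If $\delta$ is a constant row with $|\delta|\le\rho$, finitely many laws $u=-K_1x-\delta_lx$ cover the class. Switching as in [6] then handles every $\rho$.

## V. Illustrative Examples

### A. Actuator Bandwidth Example

Let $A=0$, $B=1$, and $W=2s/(s+\omega_{\rm c})$. Then $\|WT\|_\infty=2K_1/(K_1+\omega_{\rm c})$, so Assumption 1 holds for $0<K_1<\omega_{\rm c}$. Substituting $a=\omega^2/\omega_{\rm c}^2$ in (2) gives
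$$\mu=\frac1{\omega_{\rm c}}\max_{a>0}\frac{3a-1}{2a\sqrt{1+a}}\approx\frac{0.738}{\omega_{\rm c}}.$$
Hence $1.35\,\omega_{\rm c}\le\rho^\star\le44\,\omega_{\rm c}$. The tolerable uncertainty is proportional, within these constants, to the bandwidth over which the actuator is known. No choice of network or learning law changes this.

### B. Example Where Fixed Gain Alone Falls Short

Let $A=B=1$, $K_1=2$, and
$$W=\frac{(1-\epsilon)(s+1)}{2(\epsilon s+1)},\qquad0<\epsilon<1.$$
Then $\|WT\|_\infty=1-\epsilon$ and $\mu\le1/2$. So $\rho^\star\ge2$ for every $\epsilon$.

In contrast, the radius tolerated by rational LTI controllers tends to zero with $\epsilon$. Suppose that $u=-K_\epsilon(s)x$ stabilizes $\Theta_\rho$ for a fixed $\rho>0$ along a sequence $\epsilon\to0$. For the constants $\delta=\pm\rho$, put
$$T_\delta=\frac{K_\epsilon-\delta}{s-1+K_\epsilon-\delta}.$$
Stability gives $T_\delta(1)=1$. Robust stability for all $\|\Delta\|_\infty\le1$ requires $\|WT_\delta\|_\infty\le1$, by the small gain theorem [17].

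Since $W(1)\to1$, Montel's theorem and the maximum principle give $WT_\delta\to1$ locally uniformly. At $s=2$ this means $K_\epsilon(2)-\delta\to2$ for both signs of $\delta$, which is impossible.

## VI. Conclusion

For single-input systems with LTI uncertainty in both the control effectiveness and the matched term, and with a nominal loop robust to the former, the quantity $\mu$ determines the limit of all causal controllers to within a factor of 32. Below $1/\mu$, fixed gain confines the instability to finitely many modes and learning removes it. Above $32/\mu$, no controller stabilizes the class.

The factor 32 has not been optimized, and the exact value of $\rho^\star$ remains open. The controller of Section IV is an existence construction, with an infinite-dimensional state and a gain that we have not estimated.
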